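# Averaging Over All Tree Edit Mappings in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## 1 Summing Over Tree Edit Mappings Is Equivalent to Matrix Multiplication

Let $\bar x$ and $\bar y$ be ordered trees with $n\ge m$ nodes, respectively. A *mapping* is a one-to-one set $M$ of node pairs $(u,v)$ under which the ancestor and left-of relations of the two trees agree (Tai 1979). For weights $w(u,v)$ in a commutative semiring, define

$$Z=\sum_{M}\ \prod_{(u',v')\in M}w(u',v'),\qquad Z_{uv}=\sum_{M\ni(u,v)}\ \prod_{(u',v')\in M}w(u',v').$$

Edit distance learning relies on these sums. Let $c$ be a cost function with gap symbol $-$, and set $g(u,v)=c(u,-)+c(-,v)-c(u,v)$, where nodes stand for their labels. The cost of $M$ is the cost of deleting $\bar x$ and inserting $\bar y$, minus the total gain $g$ of its pairs. For pseudo-metric $c$, the least such cost is the tree edit distance (Zhang and Shasha 1989).

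- For $w=\exp(\beta g)$, the sum $Z$ yields the *soft edit distance* $-\beta^{-1}\ln\sum_M e^{-\beta\,\mathrm{cost}(M)}$. The replacement probabilities $Z_{uv}/Z$ determine its gradient.
- Let $w=(g,1)$ in the semiring of pairs (best gain, number of ways to attain it). Then $Z$ and $Z_{uv}$ yield the average over all co-optimal mappings, on which Paaßen et al. (2018) train their symbol embeddings.

**Theorem 1.**

*(a) Suppose that $s\times s$ matrices over the semiring can be multiplied in $\mathcal O(s^\omega)$ steps, where $2<\omega\le3$ and a semiring operation is one step. Then $Z$ and all $Z_{uv}$ can be computed in $\mathcal O(n\,m^{\omega-1})$ steps.*

*(b) Conversely, for every $N$ there are two trees with $4N$ nodes each such that an arithmetic circuit of size $T$ for $Z$, over any field, yields a circuit of size $\mathcal O(T+N^2)$ for the $N\times N$ matrix product. A real circuit for $Z$ that uses only addition, multiplication, and non-negative constants has size $\Omega(N^3)$.*

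*(c) Let $\kappa\ge\log_2 (2n)$, let the weights be multiples of $2^{-\kappa}$ in $[0,2^\kappa]$, and let $\omega\le 3$ exceed the matrix multiplication exponent over $\mathbb Q$. Then $Z$ and all $Z_{uv}$ can be computed with relative error at most $2^{-\kappa}$ in $n\,m^{(1+\omega)/2}\kappa^{\mathcal O(1)}$ expected bit operations.*

*Proof.* We prove (a) in Sections 2 to 4, (b) in Section 5, and (c) in Sections 6 and 7. ∎

**Remark:** Over every field, the exponent of the summation problem therefore equals the exponent of matrix multiplication. With the bound of Alman et al. (2025), two trees of size $n$ require $\mathcal O(n^{2.372})$ arithmetic operations, or $\mathcal O(n^{2.686})$ bit operations for polylogarithmic $\kappa$. The bound $9/4$ in a preprint of OpenAI (2026) lowers these exponents to $2.25+\varepsilon$ and $2.625+\varepsilon$ in characteristic zero.

For the co-optimal average under arbitrary costs, (a) gives $\mathcal O(nm^2)$ operations. We do not obtain a subcubic bound for that average, and we do not claim that the exponent in (c) is optimal.

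**Remark:** Sums of this kind occur in tree kernels (Kuboyama, Shin, and Kashima 2006), stochastic edit models (Boyer, Habrard, and Sebban 2007; Dalvi, Bohannon, and Sha 2009), and the forward-backward algorithm of Paaßen (2018b). To our knowledge, no subcubic algorithm for them was known. Part (b) shows that no subtraction-free recurrence for $Z$ can be subcubic.

For the distance alone, Demaine et al. (2009) achieve $\mathcal O(nm^2(1+\log\frac nm))$, and Mao (2021) gave the first truly subcubic algorithm for unit costs. The closest work is that of Nogler et al. (2025), who reduce the distance to min-plus products and obtain the exponent $(3+\omega)/2$ for unit costs. We borrow their use of alignment graphs with jumps over subtrees, and of matrices between the borders of regions. Their result concerns the optimum, whereas a sum must count each mapping exactly once.

Our main observation is that the whole alignment graph has small separators, which can be visited in an order that reveals the unknown jump weights when they are needed. This permits nested dissection (Lipton, Rose, and Tarjan 1979) with weights that change along the way, as Wilson (1997) used it for planar sampling. In the min-plus semiring it also gives a short proof that a truly subcubic min-plus product implies a truly subcubic tree edit distance, the reduction due to Nogler et al.

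## 2 Sums Over Mappings Are Sums Over Paths

The *tour* of $\bar x$ has $2n$ tokens. Each node contributes an opening token when depth-first search enters it and a closing token when the search leaves it. A set of node pairs is a mapping if and only if matching opening with opening and closing with closing tokens is one-to-one and preserves order.

To treat the inside and the outside of a subtree alike, we read the tour cyclically, as does Klein (1998). Write it twice, with a *seam* token $*$ between the copies, and number the tokens $1,\dots,4n+1$. *Position* $i\in\{0,\dots,4n+1\}$ lies between tokens $i$ and $i+1$. Positions up to $2n$ belong to the first copy and the others to the second. We do the same for $\bar y$.

A *point* $p=(p_1,p_2)$ consists of one position per tree, both in the same copy. A pair of points $(p,q)$ is *admissible* if

$$0\le q_1-p_1\le 2n+1\quad\text{and}\quad 0\le q_2-p_2\le 2m+1 .$$

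The tokens between $p$ and $q$ then form one *window* per tree. No token occurs twice in a window, and $*$ occurs in both windows or in neither.

A node is *complete* in a window if both of its tokens occur there. A *window mapping* is a set of pairs of complete nodes whose token matching, extended by matching $*$ with $*$ if present, is one-to-one and preserves order. Let $S(p,q)$ be the total weight of all window mappings, including the empty one.

Every node has three *arcs*. In each copy, an *inner* arc joins its opening token to its closing token. The *outer* arc joins its closing token in the first copy to its opening token in the second. Let $\mathrm{in}(u,v)$ be the value of $S$ on the windows strictly inside the inner arcs of $u$ and $v$, in either copy. Define $\mathrm{out}(u,v)$ likewise for the outer arcs.

We build an acyclic graph with two vertices $H(p)$ and $V(p)$ per point. Whenever both ends exist, it has the edges

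$$H(p)\to H(p+(0,1)),\qquad H(p)\to V(p),\qquad V(p)\to V(p+(1,0)),$$

all of weight $1$. It also has the following *jumps*.

- Let $u$ have an arc from token $i$ to token $i'$, and let the corresponding arc of $v$ lead from $j$ to $j'$. Then there is a jump $V(i-1,j-1)\to H(i',j')$. Its weight is $w(u,v)\,\mathrm{in}(u,v)$ for inner arcs and $w(u,v)\,\mathrm{out}(u,v)$ for outer arcs.
- The seam jump $V(2n,2m)\to H(2n+1,2m+1)$ has weight $1$.

The weight of a path is the product of its edge weights.

**Theorem 2.** *For admissible $(p,q)$, the paths from $H(p)$ to $V(q)$ have total weight $S(p,q)$. Moreover,*

$$Z=S\big((0,0),(2n,2m)\big),\qquad Z_{uv}=w(u,v)\,\mathrm{in}(u,v)\,\mathrm{out}(u,v).$$

*Every jump on a path for $\mathrm{in}(u,v)$ is an inner jump of proper descendants of $u$ and $v$. Every outer jump on a path for $\mathrm{out}(u,v)$ belongs to proper ancestors of $u$ and $v$.*

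*Proof.* There is exactly one jump-free path from $H(p)$ to $V(q)$ if $p\le q$ lie in the same copy, and there is none otherwise. Hence a path is determined by its sequence of jumps.

The arcs within a window do not cross, because this property is invariant under rotation of the tour. In a window mapping, matched tokens lie in the same copy, so matched nodes have corresponding arcs. List the outermost matched arcs from left to right, and include the seam if it is present and not enclosed by one of them. These lists are exactly the jump sequences of paths from $H(p)$ to $V(q)$. Given the list, the window mapping consists of the listed node pairs and an arbitrary window mapping strictly inside each listed pair of arcs. Summing over these independent choices gives the product of the jump weights. This proves the first claim and the formula for $Z$.

A mapping that contains $(u,v)$ consists of this pair, a mapping of the proper descendants, and a mapping of the remaining nodes. The only additional condition on the last part is that tokens before the subtree of $u$ are matched before the subtree of $v$, and tokens after it are matched after it. Inside the outer arcs, this is the condition imposed by matching the seams. The formula for $Z_{uv}$ follows.

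Finally, the arcs inside an inner arc of $u$ are inner arcs of its proper descendants. The outer arc of $u'$ lies inside that of $u$ only if $u'$ opens before $u$ and closes after it. ∎

## 3 Trees Can Be Split Into Clusters With Few Boundaries

Consider a single copy of a tour. An interval of tokens is *balanced* if it contains both tokens of every node that it meets. A *cluster* is a non-empty set of nodes whose tokens form a set $I\setminus J$, where $J\subseteq I$ are balanced and $J$ may be empty.

A balanced interval $K$ with $J\subseteq K\subseteq I$ *splits* the cluster into a *lower* part $K\setminus J$ and an *upper* part $I\setminus K$. No node in the lower part is an ancestor of a node in the upper part. We omit splits with an empty part. The next statement is a variant of the usual cluster decomposition of trees (Alstrup et al. 2005).

**Theorem 3.** *Let $s\ge2$. A cluster with at most $s$ nodes can be divided by at most six splits into clusters with at most $s/2$ nodes.*

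*Proof.* Assume that the cluster has more than $s/2$ nodes. We grow $J$ to $I$ through balanced intervals $J=K_0\subset\dots\subset K_t=I$, placing $J$ at the left end of $I$ if it is empty. If, within $I$, the current interval is preceded by a closing token or followed by an opening token, we add the entire subtree of that token. Otherwise its two neighbors are the tokens of one node, which we add.

Let $a$ be the first index for which $K_a\setminus J$ has more than $s/2$ nodes. Split at $K_a$ and at $K_{a-1}$. Only the middle part can have more than $s/2$ nodes, and in that case it is an entire subtree.

Regard this subtree as a cluster with empty $J$. Let $u$ be a lowest node in it whose subtree has more than $s/2$ nodes. Split at the subtree of $u$ and at the interval of its proper descendants. Only the latter part can still be too large. It is a sequence of subtrees with at most $s/2$ nodes each. We grow an interval through these subtrees one at a time and split twice as before. ∎

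Let $s$ run through the powers of two, from $2^{\lceil\log_2 n\rceil}$ down to $2$. In *round $s$*, apply Theorem 3 to all current clusters with more than $s/2$ nodes. There are at most $2n/s$ such clusters in $\bar x$. By a geometric sum, $\bar x$ has $\mathcal O(\lceil n/s\rceil)$ clusters during round $s$, and likewise $\bar y$ has $\mathcal O(\lceil m/s\rceil)$.

A *box* $B=P\times Q$ is a product of one cluster from each tree. We start with the box of all node pairs. In each round, we subdivide each box first by the splits of $P$ and then by those of $Q$. This yields a binary hierarchy of depth $\mathcal O(\log n)$ whose leaves are single pairs. Round $s$ creates $\mathcal O(\lceil n/s\rceil\lceil m/s\rceil)$ boxes.

Let $u'$ and $v'$ be proper descendants of $u$ and $v$. The split that separates the two pairs puts $(u',v')$ into the lower box. So a traversal that visits lower boxes first reaches $(u',v')$ before $(u,v)$, and the opposite traversal reaches $(u,v)$ first.

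## 4 All Jump Weights Can Be Computed Via Matrix Products

Assign the seam token to the root. Position $i>0$ is *owned* by the node of token $i$, and position $0$ by the root. An edge is owned by the pair of nodes that own the coordinates of its head. In particular, $(u,v)$ owns its three jumps.

For a node set $P$, let $[P]$ be the set of positions adjacent to a token of $P$. For $B=P\times Q$, let $[B]$ be the set of vertices at points of $[P]\times[Q]$. Both ends of an edge owned by $(u,v)$ lie in $[\{(u,v)\}]$.

A *port* of $B$ is a vertex of $[B]$ that also lies in $[\{(u,v)\}]$ for some $(u,v)\notin B$. Writing $\partial P=[P]\cap[P^{\mathsf c}]$, the ports are the vertices at the points of

$$(\partial P\times[Q])\ \cup\ ([P]\times\partial Q).$$

The tokens of a cluster occupy at most four intervals of the doubled tour, so $|\partial P|\le8$. The ports therefore lie on $\mathcal O(1)$ axis-parallel segments, and there are $\mathcal O(|P|+|Q|)$ of them. If $Q$ is the entire tree $\bar y$, then $\partial Q$ is empty and there are only $\mathcal O(m)$ ports. Thus every box in round $s$ has $\mathcal O(\min\{s,m\})$ ports.

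Fix any assignment of edge weights. For ports $p,q$ of $B$, define two sums over non-empty paths from $p$ to $q$:

- $\mathbf I_B(p,q)$ is the total weight of the paths all of whose edges are owned by $B$.
- $\mathbf X_B(p,q)$ is the total weight of the paths none of whose edges is owned by $B$.

Let $\mathrm{alt}(\mathbf M,\mathbf N)$ be the sum of all products of $1$ to $25$ factors that alternate between $\mathbf M$ and $\mathbf N$, starting with either. Both matrices are padded with zeros to the union of their index sets.

**Theorem 4.** *Let $B_1$ and $B_2$ be the children of $B$, in either order. On the ports of $B$ and of $B_1$, respectively,*

$$\mathbf I_B=\mathrm{alt}(\mathbf I_{B_1},\mathbf I_{B_2}),\qquad \mathbf X_{B_1}=\mathrm{alt}(\mathbf X_B,\mathbf I_{B_2}).$$

*If $B$ is a single pair, then all path sums between vertices of $[B]$ can be computed from $\mathbf X_B$ and the edges of $B$ in $\mathcal O(1)$ steps.*

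*Proof.* Color each edge according to whether its owner lies in $B_1$, in $B_2$, or outside $B$. A non-empty path decomposes uniquely into maximal runs of one color. The color is determined by membership in three clusters. Coordinates never decrease along a path, so each membership changes at most eight times. Hence there are at most $25$ runs.

Consider a path counted by $\mathbf I_B$. An end of a $B_1$-run lies in $[B_1]$, and it either is a port of $B$ or meets an edge of $B_2$. In both cases it is a port of $B_1$. The same holds with $B_1$ and $B_2$ exchanged.

Next, consider a path counted by $\mathbf X_{B_1}$. An end of a $B_2$-run either lies in $[B_1]$ or meets an edge outside $B$, so it is a port of $B_2$. An end of an outside run lies in $[B_1]$ or $[B_2]$, so it is a port of $B$.

Thus each of these paths occurs exactly once in the respective alternating sum. Conversely, every concatenation counted by that sum is a path of the required kind.

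If $B$ is a single pair, then $[B]$ has constant size. Compute directly the matrix $\mathbf I'$ of sums over non-empty paths with edges in $B$, between all vertices of $[B]$. By the same decomposition, $\mathrm{alt}(\mathbf X_B,\mathbf I')$ sums all non-empty paths between these vertices. ∎

We now set the weights of all inner and outer jumps to zero, and compute and store all $\mathbf I_B$ from the leaves of the hierarchy upwards. Then we call Algorithm 1 twice on the top box, which has no ports.

**Algorithm 1.** One pass over the hierarchy. Each result of alt is restricted to the ports of the box that receives it.

```
function VISIT(box B, matrix X)
    if B = {(u,v)} then
        First pass:  compute in(u,v) and store the inner jump weights.
        Second pass: compute out(u,v) and store the outer jump weight.
        Recompute I[B].
    else
        First pass:  (B1, B2) <- (lower child, upper child).
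        Second pass: (B1, B2) <- (upper child, lower child).
        VISIT(B1, alt(X, I[B2]))
        VISIT(B2, alt(X, I[B1]))
        I[B] <- alt(I[B1], I[B2])
    end if
end function
```

**Theorem 5.** *Under the assumption of Theorem 1(a), the two passes yield $Z$ and all $Z_{uv}$ in $\mathcal O(nm^{\omega-1})$ steps.*

*Proof.* A call on $B$ changes only weights owned by $B$. Thus $\mathbf X_B$, and $\mathbf I_{B'}$ for every box $B'$ disjoint from $B$, stay constant during the call. By Theorem 4 and induction, each call receives $\mathbf X_B$ for the currently stored weights and returns with the matrices $\mathbf I$ of $B$ and its sub-boxes up to date.

The paths for $\mathrm{in}(u,v)$ and $\mathrm{out}(u,v)$ start and end in $[\{(u,v)\}]$, so their sums under the stored weights are available at that leaf. In the first pass, all pairs of proper descendants have already been visited. In the second pass, all inner jumps are final and all pairs of proper ancestors have already been visited. By Theorem 2 and induction, every jump on the relevant paths then has its true weight, so the computed values are correct. They determine all $Z_{uv}$. We obtain $Z$ by one more query at the pair of roots in the second pass.

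Each box requires a constant number of matrix products and sums. The total cost is of order

$$\sum_s\Big\lceil\frac ns\Big\rceil\Big\lceil\frac ms\Big\rceil\min\{s,m\}^\omega
=\mathcal O\Big(\sum_{s\le m}nm\,s^{\omega-2}+\sum_{s>m}\frac ns\,m^\omega\Big)=\mathcal O(nm^{\omega-1}),\tag{1}$$

where $s$ ranges over the powers of two below $2n$. ∎

## 5 A Faster Summation Implies Faster Matrix Multiplication

Bringmann et al. (2018) reduce minimum-weight triangles to the edit distance of two caterpillar-shaped trees. We also use such trees, but arrange them to give an exact algebraic identity.

- The tree $\bar x$ has the root $a_1$. For $i<N$, the children of $a_i$ are $b_i,a_{i+1}$. The children of $a_N$ are $b_N,c_1,d_1,\dots,c_N,d_N$.
- The tree $\bar y$ has the root $a'_N$. For $l>1$, the children of $a'_l$ are $a'_{l-1},d'_l$. The children of $a'_1$ are $b'_1,c'_1,\dots,b'_N,c'_N,d'_1$.

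For $N\times N$ matrices $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ of variables, set

$$w(a_i,a'_l)=\mathbf A_{li},\quad w(b_i,b'_j)=\mathbf B_{ij},\quad w(c_k,c'_j)=\mathbf C_{jk},\quad w(d_k,d'_l)=\mathbf D_{kl}.$$

All other weights are zero. Let $\mathbf J_{ij}=1$ for $i\le j$ and $\mathbf J_{ij}=0$ otherwise.

**Theorem 6.** *The part of $Z$ that has degree one in each of the four matrices is $\operatorname{tr}(\mathbf{AJBJCJDJ})$. Consequently, these trees satisfy Theorem 1(b).*

*Proof.* Consider four pairs $(a_i,a'_{l'})$, $(b_{i'},b'_j)$, $(c_k,c'_{j'})$, and $(d_{k'},d'_l)$. Their relations are as follows.

| Relation | Holds in $\bar x$ | Holds in $\bar y$ |
|---|---|---|
| $a$ is an ancestor of $b$ | iff $i\le i'$ | always |
| $a$ is an ancestor of $c$ | always | always |
| $a$ is an ancestor of $d$ | always | iff $l\le l'$ |
| $b$ is left of $c$ | always | iff $j\le j'$ |
| $b$ is left of $d$ | always | always |
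| $c$ is left of $d$ | iff $k\le k'$ | always |

So the pairs form a mapping exactly when the four inequalities hold. Their weight is $\mathbf A_{l'i}\mathbf B_{i'j}\mathbf C_{j'k}\mathbf D_{k'l}$, which proves the identity.

Given a circuit of size $T$ for $Z$, compute at each gate its $16$ components with degrees in $\{0,1\}^4$. This gives a circuit of size $\mathcal O(T)$ for the trace and introduces no subtraction. The matrix $\mathbf J^{-1}$ is bidiagonal. With $\mathcal O(N^2)$ further gates we can therefore substitute $\mathbf{AJ}^{-1},\mathbf{BJ}^{-1},\mathbf{CJ}^{-1},\mathbf J^{-1}$ and obtain $\operatorname{tr}(\mathbf{ABC})$. By Baur and Strassen (1983), all first partial derivatives of a circuit can be computed with a constant factor increase in size. The derivatives with respect to $\mathbf C$ are the entries of $\mathbf{AB}$.

Now suppose that the circuit is subtraction-free. Assign the degrees $l'-i$, $i'-j$, $j'-k$, and $k'-l$ to $\mathbf A_{l'i}$, $\mathbf B_{i'j}$, $\mathbf C_{j'k}$, and $\mathbf D_{k'l}$. A monomial of the trace then has degree

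$$(i'-i)+(j'-j)+(k'-k)+(l'-l)\ge0,$$

so the part of least degree is $\operatorname{tr}(\mathbf{ABCD})$. Since nothing cancels, we can compute the part of least degree at every gate without enlarging the circuit. Setting $\mathbf D$ to the identity gives a subtraction-free circuit of size $\mathcal O(T)$ for $\operatorname{tr}(\mathbf{ABC})$.

Schnorr (1976) proved that if a polynomial has $r$ monomials, none of which divides a product of two others, then such a circuit needs $r-1$ additions. The $N^3$ monomials $\mathbf A_{li}\mathbf B_{ij}\mathbf C_{jl}$ have this property, because any two of the three variables determine the third. Hence $T=\Omega(N^3)$. ∎

**Remark:** Restricting the costs to Euclidean symbol embeddings does not avoid these bounds. Give all nodes distinct labels and start from the regular simplex used for initialization by Paaßen (2018a). Every sufficiently small perturbation of its pairwise distances is Euclidean, because the Gram matrix stays positive definite. For fixed $\beta>0$, the weights $\exp(\beta g)$ thus cover an open set. A circuit that agrees with $Z$ on this set computes the same polynomial.

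## 6 Matrices With Entries of Very Different Magnitude Can Be Multiplied Quickly

The entries of our matrices can differ by exponential factors, and the small ones matter. A direct use of fast matrix multiplication would need numbers with $\Omega(s)$ bits for matrices of dimension $s$. We avoid this by smoothing the exponents and then applying the random prime and interval refinement technique of Chi et al. (2022). From here on, $\omega$ is as in Theorem 1(c) and logarithms are binary.

**Theorem 7.** *Let $\mathbf A,\mathbf B$ be non-negative $s\times s$ floating point matrices, and let $L,t\ge1$ be integers. Let $K\ge2$ bound $L$, $t$, $\log s$, and the bit length of all mantissas and exponents. In expected time $s^{(3+\omega)/2}K^{\mathcal O(1)}$ we can compute a non-negative matrix $\mathbf C$ with*

$$0\le(\mathbf{AB})_{ij}-\mathbf C_{ij}\le2^{-t}\mu_{ij},\qquad\text{where}\quad\mu_{ij}=\max_{k,k'}\ \mathbf A_{ik}\mathbf B_{k'j}\,2^{-L|k-k'|}.$$

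*Proof.* Discard zero rows of $\mathbf A$ and zero columns of $\mathbf B$. With $\log 0=-\infty$, define the integers

$$e_{ik}=\max_{k'}\big(\lceil\log\mathbf A_{ik'}\rceil-L|k-k'|\big),\qquad f_{kj}=\max_{k'}\big(\lceil\log\mathbf B_{k'j}\rceil-L|k-k'|\big).$$

They can be computed by two sweeps per row or column, and they change by at most $L$ when $k$ changes by one. Write $\mathbf A_{ik}=a_{ik}2^{e_{ik}}$ and $\mathbf B_{kj}=b_{kj}2^{f_{kj}}$, so that $a_{ik},b_{kj}\in[0,1]$. For $h_{ij}=\max_k(e_{ik}+f_{kj})$, the triangle inequality gives $2^{h_{ij}}\le4\mu_{ij}$.

Let $\tau=t+3+\lceil\log s\rceil$. Round all $a_{ik}$ and $b_{kj}$ down to multiples of $2^{-\tau}$, and drop the terms with $e_{ik}+f_{kj}<h_{ij}-\tau$. Each term loses at most $2^{h_{ij}-\tau+1}$, so the total loss is at most $2^{-t}\mu_{ij}$.

It now suffices to solve the following task $\mathcal O(K)$ times: for given integer targets $\theta_{ij}$ of size $2^{\mathcal O(K)}$, compute all sums

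$$\sum_{k:\ e_{ik}+f_{kj}=\theta_{ij}}a_{ik}b_{kj}.\tag{2}$$

Indeed, the targets $h_{ij},\dots,h_{ij}-\tau$ yield $\mathbf C$. To find $h_{ij}$ itself, let $h^{(r)}_{ij}=\max_k(\lfloor e_{ik}/2^r\rfloor+\lfloor f_{kj}/2^r\rfloor)$. For some $r=\mathcal O(K)$ all these values lie in $\{-2,-1,0\}$, and in general $h^{(r)}_{ij}-2h^{(r+1)}_{ij}\in\{0,1,2\}$. The scaled exponents still change by at most $L$ per step. So three instances of (2) with $a=b=1$ determine $h^{(r)}$ for each $r$ in decreasing order.

To compute (2), let $R=\lceil s^{(3-\omega)/2}\rceil+1$ and draw a uniformly random prime $\pi\in[R,2R]$. Multiply the matrices with entries $a_{ik}X^{e_{ik}}$ and $b_{kj}X^{f_{kj}}$ modulo $X^\pi-1$. By packing the polynomials into integers, this takes time $Rs^\omega K^{\mathcal O(1)}$. The coefficient of $X^{\theta_{ij}}$ in entry $(i,j)$ is the sum (2) plus the *false terms*, for which

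$$\Delta_{ij}(k)=e_{ik}+f_{kj}-\theta_{ij}$$

is a non-zero multiple of $\pi$. We list these terms and subtract them exactly.

Call a dyadic interval of $\ell$ indices $k$ *active* for $(i,j)$ if $\Delta_{ij}$ at its first index is within $2L\ell$ of a non-zero multiple of $\pi$. Every interval that contains a false term is active. Start with all dyadic intervals of length $2^{\lfloor\log R\rfloor}$, of which there are $\mathcal O(s^3/R)$ over all $(i,j)$. Repeatedly halve the active intervals, and test the active singletons. This finds all false terms.

A non-zero integer of size $2^{\mathcal O(K)}$ has $\mathcal O(K)$ prime factors, and there are $\Omega(R/\log R)$ choices for $\pi$. A fixed interval of length $\ell$ is therefore active with probability $\mathcal O(\ell K^3/R)$. There are $\mathcal O(s^3/\ell)$ such intervals over all $(i,j)$, and $\mathcal O(K)$ lengths. The search thus takes expected time $(s^3/R)K^{\mathcal O(1)}$. Our choice of $R$ gives the claimed bound. ∎

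## 7 The Soft Edit Distance and Its Gradient Can Be Computed in Subcubic Time

**Theorem 8.** *Under the assumptions of Theorem 1(c), Algorithm 1 can be run with the products of Theorem 7 such that $Z$ and all $Z_{uv}$ have relative error at most $2^{-\kappa}$. The expected time is $n\,m^{(1+\omega)/2}\kappa^{\mathcal O(1)}$.*

*Proof.* We may assume $n\ge2$. Throughout, $S$ refers to the true weights, and we apply it to vertices through their points. The empty mapping gives $S\ge1$.

*An inequality for windows.* Let $(p,q)$ be admissible and $p\le r\le q$. The union of window mappings for $(p,r)$ and $(r,q)$ is one for $(p,q)$, and it determines both parts. Hence

$$S(p,r)\,S(r,q)\le S(p,q).\tag{3}$$

Set $L=\lceil2\kappa\rceil+1$. Extending one window by a token other than $*$ completes at most one node. A mapping that uses this node is an old mapping plus one of at most $n$ pairs. So $S$ grows by a factor between $1$ and $1+n2^\kappa\le2^L$.

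Now let $(p,q)$, $(p,r)$, and $(r',q)$ be admissible, with $r$ and $r'$ in the same copy. Define $r''=\max\{p,\min\{r,r'\}\}$ coordinate-wise. Each of its coordinates lies between those of $r$ and $r'$, so it is a point of the same copy. Also, $p\le r''\le q$. Move $r$ and $r'$ to $r''$ one token at a time, shrinking windows before extending them, and apply (3). This gives

$$S(p,r)\,S(r',q)\le2^{L\|r-r'\|_1}S(p,q).\tag{4}$$

*Rounding.* We set all matrix entries at non-admissible pairs to zero. This affects no query, since every part of a path with admissible ends has admissible ends. After each operation, we round down to a mantissa of $t$ bits and replace numbers below $2^{-t}$ by zero. A jump weight is stored as the exact product of $w(u,v)$ and the answer to its query. All approximations are from below, so by induction the stored weights never exceed the true ones.

Let $\mathbf M$ be the exact value, for the stored weights, of any matrix in the algorithm, including the partial products in alt. Each entry counts each path at most once. A path that starts at $V(p)$ or ends at $H(q)$ extends uniquely, by edges of weight one, to a path from $H(p)$ to $V(q)$. Theorem 2 therefore gives $\mathbf M\le S$ on admissible pairs. We say that the computed matrix $\tilde{\mathbf M}$ has *error $\eta$* if $0\le\mathbf M-\tilde{\mathbf M}\le\eta S$ on these pairs.

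*The error of one query.* Let $\tilde{\mathbf M}$ and $\tilde{\mathbf N}$ have errors $\eta$ and $\eta'$. By (3), their exact product has error $\mathcal O(n)(\eta+\eta')$. To compute it, divide the inner index set into $\mathcal O(1)$ disjoint segments, each consisting of consecutive $H$-vertices or consecutive $V$-vertices in one copy. Apply Theorem 7 to each segment, padding with zeros to square matrices. Along a segment, the distance of indices equals $\|r-r'\|_1$, so (4) gives $\mu_{pq}\le S(p,q)$. Theorem 7 and the rounding thus add only $\mathcal O(2^{-t})$ to the error.

Consequently, one application of alt turns error $\eta$ into error $n^{\mathcal O(1)}(\eta+2^{-t})$. Every query is obtained from the stored weights through $\mathcal O(\log n)$ nested applications, upwards in the hierarchy for $\mathbf I$ and downwards for $\mathbf X$. Its error is therefore $2^{\mathcal O(\log^2n)-t}$. For a suitable $t=\mathcal O(\kappa+\log^2n)$, this is at most

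$$\eta_0=\frac{2^{-\kappa}}{2(n+1)}.$$

*Accumulation over queries.* We claim that a query whose window in $\bar x$ has $k$ complete nodes returns at least $1-(k+1)\eta_0$ times its true value. We use induction in the order of the queries. Consider a path for the query, and let its inner and outer jumps have $k_1,k_2,\dots$ complete nodes strictly inside their arcs in $\bar x$. These arcs are disjoint, so $\sum_i(k_i+1)\le k$. The stored weight of the path is thus at least $\prod_i(1-(k_i+1)\eta_0)\ge1-k\eta_0$ times its true weight. Evaluating the sum loses at most a further $\eta_0S$, which proves the claim.

So $Z$, $\mathrm{in}(u,v)$, and $\mathrm{out}(u,v)$ have relative error at most $(n+1)\eta_0$, and each $Z_{uv}$ has relative error at most $2^{-\kappa}$.

*Time.* All non-zero matrix entries lie between $2^{-\mathcal O(t)}$ and $2^{\mathcal O(n\kappa)}$, so Theorem 7 applies with $K=\kappa^{\mathcal O(1)}$. The bound follows from (1) with $(3+\omega)/2$ in place of $\omega$. ∎

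**Remark:** Suppose that $|\beta g(u,v)|$ is polylogarithmic in $n$ for all pairs. Every term of $Z$ has at most $m$ factors, so the weights $\exp(\beta g)$ can be rounded to polylogarithmically many bits while changing all sums by an inverse polynomial relative error. Theorem 8 then gives $Z$ and all replacement probabilities to that accuracy in subcubic time. The deletion and insertion probabilities are one minus the row and column sums. By the chain rule, these probabilities give the gradient of the soft edit distance with respect to any differentiable parameterization of the costs, including symbol embeddings.
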